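\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{{\bf X}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cU}{{\cal U}}

\begin{document}
\title{A Short Proof of the Smooth R\'enyi Entropy Formulas for Resolvability and Intrinsic Randomness with $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider source resolvability and intrinsic randomness for general sources on countable alphabets, with the error measured by an $f$-divergence such that $\lim_{u\to\infty}f(u)/u<\infty$. For error levels below the trivial upper bound on the divergence, Nomura and Yagi expressed the two optimum rates by the smooth max entropy and the smooth min entropy. We give a short, self-contained proof of both formulas. The convexity of $f$ is absorbed into one lemma, proved by truncating a likelihood ratio and applying Jensen's inequality once. What remains is to round quotas down in the first problem and to cut a list into blocks in the second. The proof needs neither the growth condition on $f$ at zero nor the finiteness of the spectral inf-entropy rate, which were previously assumed for resolvability. The second-order and optimistic formulas follow for the same sources and divergences.
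\end{abstract}

\section{Introduction}
Fixed-length random number generation for a \textit{general} source $\X=\{X^n\}_{n=1}^\infty$ comes in two forms. In the \textit{resolvability} problem, $X^n$ is to be simulated from as small a uniform random number as possible. Han and Verd\'u \cite{HV93} and Steinberg and Verd\'u \cite{SV96} found the optimum rate under the variational distance by information spectrum methods. Uyematsu \cite{Uye10} later expressed it by the smooth max entropy.

In the \textit{intrinsic randomness} problem, as large a uniform random number as possible is to be extracted from $X^n$. The first-order rate is due to Vembu and Verd\'u \cite{VV95} (see also Han \cite{Han}), and the second-order rate to Hayashi \cite{Hay08}. Uyematsu and Kunimatsu \cite{UK13} gave the expression by the smooth min entropy, again under the variational distance.

Nomura \cite{Nom20} treated both problems for a subclass of $f$-divergences in terms of the information spectrum. Nomura and Yagi \cite{NY24} then obtained the smooth R\'enyi entropy formulas, which are the subject of this paper. Their main result is \cite[Theorems 3.3 and 4.3]{NY24}, extended in \cite[Theorems 5.1 and 5.2]{NY24} to functions with $\lim_{u\to\infty}f(u)/u<\infty$. (Statement numbers refer to the arXiv version.) For resolvability they also assume that
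\begin{equation}\label{eq:extra}
\lim_{n\to\infty}e^{-na}f(e^{-nb})=0\quad\mbox{for all } a,b>0,
\end{equation}
and that the spectral inf-entropy rate of $\X$ is finite. They leave open whether these two assumptions are necessary.

Among related works, Liu, Cuff and Verd\'u \cite{LCV17} studied resolvability under the $E_\gamma$-divergence. Yu and Tan \cite{YT19} studied both problems for i.i.d.\ sources under R\'enyi divergences of all orders. Berta, Cheng and Tomamichel \cite{BCT26} derived second-order expansions for randomness extraction with side information under $f$-divergences, for finite-alphabet i.i.d.\ sources and $f$ finite at zero. Regula and Cheng \cite[Section III]{RC26} gave a brief greedy argument for intrinsic randomness under the variational distance.

In this paper we prove the two formulas of \cite{NY24} for every general source, assuming only $\lim_{u\to\infty}f(u)/u<\infty$ and a nontrivial error level. In particular, both additional assumptions can be dropped. The plan is to place the divergence $D_f(P\|Q)$ between two criteria that do not involve $f$. Each direct part produces the pointwise inequality $P\ge sQ$, and each converse part bounds the overlap $\sum_z\min\{P(z),KQ(z)\}$. This gives four bounds, valid at every block length, whose proofs take a few lines each. No earlier coding theorem is used. Several ingredients are classical or already appear in \cite{NY24}, and we credit them where they occur.

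Section II contains the definitions and the lemma on $f$-divergences. Sections III and IV prove the two formulas. Sections V and VI treat second-order and optimistic rates. Section VII compares the argument with earlier ones, and Section VIII concludes the paper.

\section{Preliminaries}
\subsection{$f$-divergences}
Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0):=\lim_{u\downarrow0}f(u)$, which may be $+\infty$. By convexity, $c_f:=\lim_{u\to\infty}f(u)/u$ exists in $(-\infty,+\infty]$. Our only condition on $f$, called C2') in \cite{NY24}, is
\begin{description}
\item[C)] $c_f<+\infty$.
\end{description}

\begin{definition}[$f$-divergence \cite{CS04}]
For distributions $P$ and $Q$ on a countable set,
\[
D_f(P\|Q):=\sum_{z:Q(z)>0}Q(z)f\left(\frac{P(z)}{Q(z)}\right)+c_f\sum_{z:Q(z)=0}P(z).
\]
\end{definition}
We also write random variables in place of their distributions. In this paper $Q$ always has finite support.

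Following \cite{NY24}, put $f_0(u):=f(u)+c_f(1-u)$. This function is convex, $f_0(1)=0$, and $f_0(u)/u\to0$ as $u\to\infty$. It is nonincreasing, because for $0<a<b<u$ its slope over $[a,b]$ is at most its slope over $[a,u]$, which tends to $0$ as $u\to\infty$. Substitution in the definition gives
\begin{equation}\label{eq:rep}
D_f(P\|Q)=\sum_{z:Q(z)>0}Q(z)f_0\left(\frac{P(z)}{Q(z)}\right).
\end{equation}

Thus $D_f\le f_0(0)$, and only error levels $0\le D<f_0(0)$ are of interest. For such $D$, let $f_0^{-1}(D)\in(0,1]$ be the smallest $t$ with $f_0(t)=D$. Writing $\tau=f_0^{-1}(D)$, continuity and monotonicity of $f_0$ give
\begin{equation}\label{eq:tau}
f_0(t)>D\quad(0<t<\tau),\qquad \lim_{t\uparrow\tau}f_0(t)=D.
\end{equation}
Hence $f_0^{-1}(D+\nu)$ is smaller than $\tau$ and tends to $\tau$ as $\nu\downarrow0$. For every monotone function $h$ on $(0,1)$ we therefore have
\begin{equation}\label{eq:forms}
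\lim_{\nu\downarrow0}h\big(f_0^{-1}(D+\nu)\big)=\lim_{\nu\downarrow0}h(\tau-\nu)=\lim_{t\uparrow\tau}h(t).
\end{equation}

The following lemma serves both problems.
\begin{lemma}\label{lem}
Assume C), and let $0<s,t<1$.
\begin{enumerate}
\item[(i)] If $P(z)\ge sQ(z)$ for all $z$, then $D_f(P\|Q)\le f_0(s)$.
\item[(ii)] For each $\varepsilon>0$ there is $K\ge1$, depending only on $f$ and $\varepsilon$, such that
\[
D_f(P\|Q)<f_0(t)-\varepsilon\quad\Longrightarrow\quad\sum_z\min\{P(z),KQ(z)\}>t.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Claim (i) follows from (\ref{eq:rep}), since $f_0$ is nonincreasing. For (ii), choose $K\ge1$ with $f_0(u)\ge-\varepsilon u$ for all $u\ge K$. Since $f_0(K)\le0$,
\[
f_0(\min\{u,K\})\le f_0(u)+\varepsilon u\qquad(u\ge0).
\]
Put $u=P(z)/Q(z)$ and average with respect to $Q$. Jensen's inequality yields
\[
f_0\Big(\sum_z\min\{P(z),KQ(z)\}\Big)\le D_f(P\|Q)+\varepsilon<f_0(t),
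\]
and the claim follows from the monotonicity of $f_0$.
\end{IEEEproof}
The overlap in (ii) equals $1-E_K(P\|Q)$, where $E_K$ is the divergence studied in \cite{LCV17}.

\subsection{Smooth R\'enyi entropy}
A general source is any sequence $\X=\{X^n\}_{n=1}^\infty$ in which $X^n$ takes values in $\cX^n$, where $\cX$ is finite or countably infinite. We write $P_n$ for the distribution of $X^n$, and $U_M$ for a uniform random variable on $\cU_M:=\{1,\dots,M\}$. Logarithms are natural.

Smooth R\'enyi entropies were introduced by Renner and Wolf \cite{RW04}. As in \cite{NY24}, we work with the following expressions from \cite{Uye10,UK13}, which we take as definitions.
\begin{definition}[Smooth max and min entropies]
For $0<t<1$,
\begin{align}
H_0(1-t|X^n)&:=\min\big\{\log|A| : A\subset\cX^n,\ P_n(A)\ge t\big\},\label{eq:H0}\\
H_\infty(1-t|X^n)&:=\sup\Big\{-\log\beta : \beta\ge\frac1{|\cX^n|},\ \sum_{x\in\cX^n}\min\{P_n(x),\beta\}\ge t\Big\},\label{eq:Hinf}
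\end{align}
where $1/|\cX^n|:=0$ if $\cX$ is infinite.
\end{definition}
The last constraint in (\ref{eq:Hinf}) is the same as the usual one, $\sum_x(P_n(x)-\beta)^+\le1-t$. Both entropies are finite and nonnegative. As functions of $t$, the first is nondecreasing and the second is nonincreasing.

\section{Source Resolvability Problem}
\begin{definition}\label{def:r}
A rate $R$ is $D$-achievable if there are mappings $\phi_n:\cU_{M_n}\to\cX^n$ with
\[
\limsup_{n\to\infty}D_f(X^n\|\phi_n(U_{M_n}))\le D,\qquad\limsup_{n\to\infty}\frac1n\log M_n\le R.
\]
The infimum of such rates is denoted by $S_r^{(f)}(D|\X)$.
\end{definition}

We begin with a direct bound and a converse bound for a fixed $n$.
\begin{theorem}\label{th:rd}
Assume C), and let $0<s<t<1$. If
\[
\log M\ge H_0(1-t|X^n)+\log\frac1{t-s},
\]
then some $\phi:\cU_M\to\cX^n$ satisfies $D_f(X^n\|\phi(U_M))\le f_0(s)$.
\end{theorem}
\begin{IEEEproof}
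Let $A$ attain the minimum in (\ref{eq:H0}), so that $P_n(A)\ge t$ and $|A|\le(t-s)M$. Give each $x\in A$ the quota $k(x):=\lfloor MP_n(x)/s\rfloor$. Then
\[
\sum_{x\in A}k(x)\ge\frac{tM}{s}-|A|\ge\frac{tM}{s}-\frac{(t-s)M}{s}=M.
\]
So there is a mapping $\phi:\cU_M\to A$ that takes each value $x$ at most $k(x)$ times. It satisfies $P_n\ge sP_{\phi(U_M)}$, and Lemma \ref{lem}(i) applies.
\end{IEEEproof}
Inflating all shares by a common factor before rounding down is the idea of Jefferson's method of apportionment \cite{BY82}.

\begin{theorem}\label{th:rc}
Assume C), and let $0<t<1$. If $\phi:\cU_M\to\cX^n$ satisfies $D_f(X^n\|\phi(U_M))<f_0(t)$, then $\log M\ge H_0(1-t|X^n)$.
\end{theorem}
\begin{IEEEproof}
Let $A$ be the image of $\phi$, so that $|A|\le M$. Lemma \ref{lem}(ii) with a sufficiently small $\varepsilon$ gives
\[
t<\sum_x\min\{P_n(x),KP_{\phi(U_M)}(x)\}\le P_n(A).
\]
Hence $A$ is admissible in (\ref{eq:H0}).
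\end{IEEEproof}
This is the support argument of \cite[Theorem 3.2]{NY24}. The two bounds give the first general formula.

\begin{theorem}\label{th:r}
Assume C). For every general source and $0\le D<f_0(0)$,
\begin{align*}
S_r^{(f)}(D|\X)&=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\frac1nH_0(1-f_0^{-1}(D+\nu)|X^n)\\
&=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\frac1nH_0(1-f_0^{-1}(D)+\nu|X^n).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Put $\tau=f_0^{-1}(D)$. By (\ref{eq:forms}), both expressions equal
\[
R^*:=\sup_{0<t<\tau}\limsup_{n\to\infty}\frac1nH_0(1-t|X^n).
\]

(Direct Part:) Let $R>R^*$ and $M_n=\lceil e^{nR}\rceil$. Choose $\phi_n$ whose divergence is at most $1/n$ above the infimum over all mappings $\cU_{M_n}\to\cX^n$. For any $0<s<t<\tau$ we have $\log M_n-H_0(1-t|X^n)\to\infty$, so Theorem \ref{th:rd} gives
\[
\limsup_{n\to\infty}D_f(X^n\|\phi_n(U_{M_n}))\le f_0(s).
\]
The mappings do not depend on $s$. Letting $s\uparrow\tau$ and using (\ref{eq:tau}), we see that $R$ is $D$-achievable.

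(Converse Part:) Let $R$ be $D$-achievable and $0<t<\tau$. Since $f_0(t)>D$, Theorem \ref{th:rc} gives $\log M_n\ge H_0(1-t|X^n)$ for all large $n$. Hence $R\ge R^*$.
\end{IEEEproof}

\section{Intrinsic Randomness Problem}
\begin{definition}\label{def:i}
A rate $R$ is $\Delta$-achievable if there are mappings $\varphi_n:\cX^n\to\cU_{M_n}$ with
\[
\limsup_{n\to\infty}D_f(\varphi_n(X^n)\|U_{M_n})\le\Delta,\qquad\liminf_{n\to\infty}\frac1n\log M_n\ge R.
\]
The supremum of such rates is denoted by $S_\iota^{(f)}(\Delta|\X)$.
\end{definition}

Again we first give two bounds for a fixed $n$.
\begin{theorem}\label{th:id}
Assume C), and let $0<s<t<1$. If
\[
\log M<H_\infty(1-t|X^n)-\log\frac1{t-s},
\]
then some $\varphi:\cX^n\to\cU_M$ satisfies $D_f(\varphi(X^n)\|U_M)\le f_0(s)$.
\end{theorem}
\begin{IEEEproof}
Give each $x$ the weight $\min\{P_n(x),(t-s)/M\}$. By the hypothesis and (\ref{eq:Hinf}), the total weight is at least $t$. List the elements of $\cX^n$ in any order and cut the list into consecutive blocks, closing a block as soon as its weight reaches $s/M$.

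A closed block weighs less than $s/M+(t-s)/M=t/M$. Thus, while fewer than $M$ blocks are closed, the remaining weight is at least $t/M>s/M$, and another block closes after finitely many elements. Map the $i$th block to $i$ for $1\le i\le M$, and map all other elements to $1$. Then $P_{\varphi(X^n)}(i)\ge s/M$ for all $i$, and Lemma \ref{lem}(i) applies.
\end{IEEEproof}
Greedy filling is the classical construction for this problem \cite{VV95,Han}; see also \cite[Mapping 2]{YT19} and \cite{RC26}. The proof above is a shortened form of that of \cite[Theorem 4.1]{NY24}, which also uses capped probabilities and bounds every output probability from below.

\begin{theorem}\label{th:ic}
Assume C). Let $0<t<1$ and $\varepsilon>0$, and let $K$ be as in Lemma \ref{lem}(ii). If $\varphi:\cX^n\to\cU_M$ satisfies $D_f(\varphi(X^n)\|U_M)<f_0(t)-\varepsilon$, then
\[
\log M\le H_\infty(1-t|X^n)+\log\frac Kt.
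\]
\end{theorem}
\begin{IEEEproof}
For nonnegative numbers, $\min\{\sum_ja_j,b\}\le\sum_j\min\{a_j,b\}$. Together with Lemma \ref{lem}(ii), this gives
\[
t<\sum_{i=1}^M\min\Big\{P_{\varphi(X^n)}(i),\frac KM\Big\}\le\sum_x\min\Big\{P_n(x),\frac KM\Big\}\le|\cX^n|\frac KM.
\]
Hence $\beta=K/(tM)$, which exceeds $K/M$, satisfies both constraints in (\ref{eq:Hinf}).
\end{IEEEproof}

The second general formula now follows in the same way as the first.
\begin{theorem}\label{th:i}
Assume C). For every general source and $0\le\Delta<f_0(0)$,
\begin{align*}
S_\iota^{(f)}(\Delta|\X)&=\lim_{\nu\downarrow0}\liminf_{n\to\infty}\frac1nH_\infty(1-f_0^{-1}(\Delta+\nu)|X^n)\\
&=\lim_{\nu\downarrow0}\liminf_{n\to\infty}\frac1nH_\infty(1-f_0^{-1}(\Delta)+\nu|X^n).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Put $\tau=f_0^{-1}(\Delta)$. By (\ref{eq:forms}), both expressions equal
\[
R_*:=\inf_{0<t<\tau}\liminf_{n\to\infty}\frac1nH_\infty(1-t|X^n).
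\]

(Direct Part:) The choice $M_n=1$ has zero error and achieves every $R\le0$. Let $0<R<R_*$ and $M_n=\lceil e^{nR}\rceil$, and choose $\varphi_n$ whose divergence is at most $1/n$ above the infimum. For any $0<s<t<\tau$ we have $H_\infty(1-t|X^n)-\log M_n\to\infty$, so Theorem \ref{th:id} gives
\[
\limsup_{n\to\infty}D_f(\varphi_n(X^n)\|U_{M_n})\le f_0(s).
\]
Letting $s\uparrow\tau$ shows that $R$ is $\Delta$-achievable.

(Converse Part:) Let $R$ be $\Delta$-achievable and $0<t<\tau$. Put $\varepsilon=(f_0(t)-\Delta)/2>0$. For all large $n$ the divergence is less than $\Delta+\varepsilon=f_0(t)-\varepsilon$, so Theorem \ref{th:ic} gives $\log M_n\le H_\infty(1-t|X^n)+\log(K/t)$. Since $K$ does not depend on $n$, we obtain $R\le R_*$.
\end{IEEEproof}

Theorems \ref{th:r} and \ref{th:i} contain \cite[Theorems 5.1 and 5.2]{NY24}. When $c_f=0$ we have $f_0=f$, which gives \cite[Theorems 3.3 and 4.3]{NY24}.

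\section{Second-Order Optimum Achievable Rates}
Fix $R\in\mathbb R$ and put $\rho_n(y):=(y-nR)/\sqrt n$.
\begin{definition}
Replace the rate conditions in Definitions \ref{def:r} and \ref{def:i} by $\limsup_n\rho_n(\log M_n)\le L$ and $\liminf_n\rho_n(\log M_n)\ge L$, respectively. The infimum of achievable $L$ in the first problem is $S_r^{(f)}(D,R|\X)$, and the supremum in the second is $S_\iota^{(f)}(\Delta,R|\X)$.
\end{definition}

The next theorem contains \cite[Theorems 7.1 and 7.2]{NY24}, without the second-order version of (\ref{eq:extra}) assumed there for resolvability.
\begin{theorem}\label{th:2}
Assume C). For every general source and $0\le D,\Delta<f_0(0)$,
\begin{align*}
S_r^{(f)}(D,R|\X)&=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\rho_n\big(H_0(1-f_0^{-1}(D+\nu)|X^n)\big),\\
S_\iota^{(f)}(\Delta,R|\X)&=\lim_{\nu\downarrow0}\liminf_{n\to\infty}\rho_n\big(H_\infty(1-f_0^{-1}(\Delta+\nu)|X^n)\big).
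\end{align*}
\end{theorem}
\begin{IEEEproof}
We follow the proofs of Theorems \ref{th:r} and \ref{th:i}. The converse parts are unchanged, because $\log(K/t)/\sqrt n\to0$. For the direct parts, put $y_n=nR+\sqrt nL$ and $M_n=\lceil e^{y_n}\rceil$, and choose the mappings within $1/n$ of the best as before.

In the first problem, let $L$ exceed the right-hand side. Then $y_n-H_0(1-t|X^n)\to\infty$ for each $0<t<f_0^{-1}(D)$. In particular $y_n\to\infty$, so $\rho_n(\log M_n)\to L$, and Theorem \ref{th:rd} applies for all large $n$.

In the second problem, let $L$ be below the right-hand side. Then $H_\infty(1-t|X^n)-y_n\to\infty$ for each $0<t<f_0^{-1}(\Delta)$, and $\rho_n(\log M_n)\ge L$. For each large $n$, either $M_n=1$ and the error is zero, or $\log M_n\le y_n+\log2$ and Theorem \ref{th:id} applies. In both problems we finish by letting $s\uparrow\tau$ as before.
\end{IEEEproof}

\section{Optimistic Optimum Achievable Rates}
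In this section $\rho_n(y)$ denotes either $y/n$ (first order) or $(y-nR)/\sqrt n$ (second order).
\begin{definition}
Keep the error conditions of Definitions \ref{def:r} and \ref{def:i}. Let $T_r$ be the infimum of all $L$ for which $\liminf_n\rho_n(\log M_n)\le L$ is possible in the first problem. Let $T_\iota$ be the supremum of all $L$ for which $\limsup_n\rho_n(\log M_n)\ge L$ is possible in the second.
\end{definition}

The following theorem gives the formulas of \cite[Theorems 8.1--8.4]{NY24}.
\begin{theorem}
Assume C). For every general source and $0\le D,\Delta<f_0(0)$,
\begin{align*}
T_r&=\lim_{\nu\downarrow0}\liminf_{n\to\infty}\rho_n\big(H_0(1-f_0^{-1}(D+\nu)|X^n)\big),\\
T_\iota&=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\rho_n\big(H_\infty(1-f_0^{-1}(\Delta+\nu)|X^n)\big).
\end{align*}
\end{theorem}
\begin{IEEEproof}
The converse bounds hold for all large $n$, so we may take either limit in them. For the direct parts, let $\tau$ be $f_0^{-1}(D)$ or $f_0^{-1}(\Delta)$ as appropriate, and fix $0<t_1<t_2<\cdots$ tending to $\tau$.

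If $L$ exceeds the first right-hand side, choose $n_1<n_2<\cdots$ with $\rho_{n_k}(H_0(1-t_k|X^{n_k}))<L$. By monotonicity, $\limsup_k\rho_{n_k}(H_0(1-t|X^{n_k}))\le L$ for every $0<t<\tau$. The direct part of Theorem \ref{th:r} or \ref{th:2}, run along this subsequence, therefore achieves every $L'>L$ on it. For the other $n$, Theorem \ref{th:rd} with $(s,t)=(t_n,t_{n+1})$ and a large enough $M_n$ gives an error of at most $f_0(t_n)$, which tends to $D$.

If $L$ is below the second right-hand side, choose $n_1<n_2<\cdots$ with $\rho_{n_k}(H_\infty(1-t_k|X^{n_k}))>L$. Then $\liminf_k\rho_{n_k}(H_\infty(1-t|X^{n_k}))\ge L$ for every $0<t<\tau$. The direct part of Theorem \ref{th:i} or \ref{th:2} achieves every $L'<L$ along this subsequence. For the other $n$, take $M_n=1$.
\end{IEEEproof}

\section{Discussion}
The argument is shorter than that of \cite{NY24} for three reasons.

First, the resolvability code of \cite{NY24} rounds a conditional distribution down and places all the leftover probability on one sequence. The likelihood ratio at that sequence may be very small, and estimating its contribution is what requires (\ref{eq:extra}) and the assumption on the source. In Theorem \ref{th:rd} the quotas add up to at least $M$, so nothing is left over and $f_0$ is never evaluated below $s$.

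Second, the intrinsic randomness converse of \cite{NY24} separates the outputs that receive a high-probability sequence from the rest, and estimates the two groups asymptotically. Lemma \ref{lem}(ii) replaces this by one truncation, and it gives the resolvability converse as well.

Third, Theorems \ref{th:r} and \ref{th:i} need no diagonal argument, because a nearly optimal mapping of the given size serves all $s$ at once.

The other route mentioned in \cite{NY24} requires the coding theorems of \cite{Nom20} together with a comparison between the information spectrum and the smooth entropies. The bounds of \cite{BCT26} allow side information and universal hashing, which we do not treat. Their direct part uses a second-moment estimate and the modulus of continuity of $f$ on $[0,1]$, and their converse is expressed as a minimization over capped subdistributions. None of these is needed here. A bound on the variational distance, such as that of \cite{RC26}, does not by itself suffice, since a single empty output makes $D_f$ infinite when $f(0)=\infty$. The pointwise criterion of Lemma \ref{lem}(i) excludes this. It is a bound on the R\'enyi divergence of order infinity, a criterion studied for i.i.d.\ sources in \cite{YT19}.

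Dropping (\ref{eq:extra}) admits further measures. For $a>0$, the function $f(u)=u^{-a}-1$ violates (\ref{eq:extra}), but it has $c_f=0$ and $f_0^{-1}(D)=(1+D)^{-1/a}$. The case $a=1$ is the reverse $\chi^2$-divergence. Theorem \ref{th:r} gives the following.
\begin{corollary}
For $f(u)=u^{-a}-1$ with $a>0$, every general source and every $D\ge0$,
\[
S_r^{(f)}(D|\X)=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\frac1nH_0\big(1-(1+D)^{-1/a}+\nu\,\big|\,X^n\big).
\]
\end{corollary}

\begin{remark}
The auxiliary converse \cite[Theorem 4.2]{NY24} is stated without an additive constant, and Theorem \ref{th:ic} does not recover that form. Some constant is in fact necessary. Let $f(u)=(1-u)^+$, let $X^n$ be uniform on $\{0,1\}^n$, and map it injectively into $\cU_M$ with $M=2^{n+1}$. The error is $1/2$, while $H_\infty(\delta|X^n)=n\log2<\log M$ for every $0<\delta<1$. The constant has no effect on the rates.
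\end{remark}

\section{Concluding Remarks}
For general sources and $c_f<\infty$, the formulas of Nomura and Yagi follow from one application of Jensen's inequality and two elementary allocations. At every nontrivial error level they hold with no condition on the growth of $f$ at zero and no condition on the source, which answers the question about these assumptions raised in \cite{NY24}. Functions with $c_f=\infty$, such as $f(u)=u\log u$, lie outside both the theorem of \cite{NY24} and the present proof.

\end{document}
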